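# Measuring the limits of retail ensembles via query budget and auditor capacity: Worst-case bounds for weighted, gated and routed audits

Claude

*Autonomous unpublished manuscript*

## Abstract

An audit system can divert an input to a human whenever an ensemble of equally accurate models gives it a low consistency score. Banerjee, Marrinan and Sarwate showed that a small random ensemble approximates this score, and left weighted ensembles and mixtures of experts for future work. We determine how much such designs can gain in the worst case on a finite input set, when each model's deviation from the ensemble is Lipschitz in a given metric. Our auditors may choose models adaptively for each input, stop early, and combine the outputs in any way. They are limited only by a budget of $M$ models per input and a VC-type capacity $P$. For $P\ge128M$, the optimal tolerance around the audit threshold is $M^{-1/2}$ times a truncated majorizing-measure integral with total mass $P$, up to universal constants in the value and in the mass. The upper bound uses a fixed set of models and exact local variabilities. The lower bound assumes disjoint perturbation balls and a threshold sufficiently far from $0$ and $1/2$. It also holds for the average number of models queried under a suitable input distribution, and for ensembles whose members all predict the same labels.

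## 1 Introduction

Training the same architecture with different seeds produces many models of similar accuracy. Members of this *Rashomon set* can treat the same input differently [1, 2]. Averaging over the whole set removes the dependence on the seed, but a deployed system can afford to evaluate only a few models.

Banerjee, Marrinan and Sarwate [3] study what this restriction does to an audit. Their consistency score is the ensemble margin minus the average local variability of the individual models, and inputs with a low score go to an expert. They call the full ensemble the *warehouse* and a small one a *retail set*. Their main theorem concerns $M$ independently sampled, equally weighted models. An input that passes the warehouse threshold passes a slightly lower retail threshold, except with probability exponentially small in $M$ and in the number of perturbations.

### 1.1 Reproducing a warehouse audit

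Whoever owns the warehouse has many alternatives to random sampling. They can select the models, learn weights, train a gate, route each input to different experts, or evaluate models one at a time until the decision seems clear. The first few of these options are raised in the conclusion of [3]. Lower bounds for random sampling do not apply to any of them, because the design is tuned after the warehouse is known.

Some limit on tuning is necessary: a table of all warehouse decisions reproduces the audit without evaluating any model. We therefore track both the number $M$ of models consulted per input and the capacity $P$ of the family from which the auditor is chosen. We ask how narrow a band around the threshold can contain every disagreement with the warehouse. We call the half-width of this band the *slack*.

### 1.2 Our contributions

We define a quantity $\Gamma(M,K)$ for every finite metric space of inputs and prove the following for Lipschitz warehouses (Assumption 1). The lower bounds also need disjoint perturbation balls and an interior threshold (Assumption 2).

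- **A lower bound for adaptive auditors.** For every family of capacity $P$, some warehouse forces slack of order $\Gamma(M,K)/\sqrt M$, where $K$ is a constant multiple of $M+P$. The bound concerns binary decisions at one threshold. It allows routing, early stopping and unlimited perturbations (Theorem 1).
- **A matching construction.** For $P\ge128M$, a fixed retail set with learned offsets attains this bound, up to constants in the slack and in $K$. When $P$ is of order $M$ and $M\ge224$, a weighted ensemble suffices (Theorem 2).
- **Explicit rates.** Under the assumptions of [3], tuning can remove only $O(M+P)$ of the disagreements, apart from changing constants in their exponential bound. For $\eta$-Lipschitz models on a sufficiently fine net of a $k$-dimensional ball, the optimal slack is of order $\eta P^{-1/k}\min\{1,\sqrt{k/M}\}$ when $P\ge256M$ (Section 4).

### 1.3 Related work

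**Consistency under multiplicity.** Selective ensembles abstain when a statistical test finds too little agreement among sampled models [4]. Hamman et al. [5] use the local stability of one model, and [3] combines local variability with an ensemble margin. These works analyze particular procedures and do not optimize over auditors.

**Ensemble sparsification.** The closest lower bound we know is due to Grønlund, Larsen and Mathiasen [6]. They show that preserving $N$ margins with a weighted combination of $M$ hypotheses has worst-case error $\Theta(\sqrt{\log(N/M)/M})$, for $\log N\le M\le N/C$. Reis and Rothvoss [7] obtain the corresponding upper bound with equal weights. That setting has linear aggregation, one set of models for all inputs, and no input geometry. Our lower bound removes all three restrictions.

Our weighted construction uses established techniques. Mendelson [8] combines chaining with partial coloring, and Siegel [9], building on Matoušek [10], repeatedly reduces the support of unequal weights. We use the partial coloring lemma of Lovett and Meka [11].

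**Queries, advice and capacity.** Query lower bounds for estimating one average are classical [12]. Nisan, Rudich and Saks [13] study decision trees that solve independent instances with a few bits of advice. Here the instances are tied together by the metric, and the advice may consist of real parameters. Lower bounds for approximation by classes of bounded pseudo-dimension commonly use disjoint bumps at one scale [14]. Section 4.3 shows why we need many scales.

**Majorizing measures and planting.** With total mass one and no truncation, $\Gamma$ is the Fernique–Talagrand functional. Our Lemma 3 adapts Talagrand's greedy construction [15] to larger mass. The second-moment calculation for a planted path follows the approach of Arias-Castro et al. [16]. We plant only in the models that an auditor leaves unread, and then extend the argument from one auditor to a whole family.

## 2 Problem Setup

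**Notation.** We write $[n]=\{1,\dots,n\}$ and $\log_+b=\max\{0,\log b\}$, with natural logarithms. The letter $C$ denotes a large universal constant, and $\asymp$ means equality up to universal factors. A set is *$r$-separated* if distinct points are at distance at least $r$.

### 2.1 Warehouses and their audits

Let $X\subset\mathbb R^d$ be a set of $N$ inputs. It may be a test set, or the set of all embedded token sequences of a given length. Fix a perturbation radius $\sigma>0$ and a threshold $\beta$. The local variability of a model $f:\mathbb R^d\to[0,1]$ is
$$\ell_f(x)=\mathbb E\,|f(x)-f(v)|,$$
where $v$ is uniform on the Euclidean sphere of radius $\sigma$ about $x$.

A *warehouse* is a list of models $f_1,\dots,f_T$ with a probability vector $\tau$. Write $\ell_i=\ell_{f_i}$. For a probability vector $w$, the consistency score of [3] is
$$c_w(x)=\Big|\sum_i w_if_i(x)-\tfrac12\Big|-\sum_iw_i\ell_i(x).$$
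Put $c=c_\tau$, $\bar f=\sum_i\tau_if_i$ and $\bar\ell=\sum_i\tau_i\ell_i$. As in Algorithm 1 of [3], the warehouse diverts $x$ when $c(x)<\beta$. Since $X$ is finite, Carathéodory's theorem shows that finite lists lose no generality.

### 2.2 Regularity across inputs

Let $\rho$ be a metric on $X$, with diameter $D$ and closed balls $B(x,r)$.

**Assumption 1 ($\rho$-regularity).** For every $i$, the functions $f_i-\bar f$ and $\ell_i-\bar\ell$ are $1$-Lipschitz on $(X,\rho)$.

The assumptions of [3] are $|f_i(x)-\bar f(x)|\le\epsilon_2$ and $|f_i(x)-f_i(v)|\le\eta\sigma$ on the perturbation sphere. If they hold throughout $X$, then Assumption 1 holds with all distances equal to $2\max\{\epsilon_2,\eta\sigma\}$. Globally $\eta$-Lipschitz models satisfy it with $\rho(x,x')=4\eta\|x-x'\|_2$.

The next assumption is used only for lower bounds.

**Assumption 2 (Local perturbations and an interior threshold).** Distinct inputs are more than $2\sigma$ apart in Euclidean distance, $0<\beta<\frac12$, and $D\le4\min\{\beta,\frac12-\beta\}$.

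### 2.3 Auditors and their capacity

**Definition 1 (Auditor).** An auditor $A$ is a deterministic procedure that receives $x$, queries distinct models one after another, and then accepts or diverts. A query to model $i$ returns the restriction of $f_i$ to the closed Euclidean $\sigma$-ball about $x$. Each step may depend on $x$ and on all earlier answers.

An *instance* $z$ consists of an input and the answers that all the models would give there. We write $I_A(z)$ for the set of models queried and $\chi_A(z)$ for the decision.

**Definition 2 (Capacity).** A family of auditors has capacity $P\ge1$ if, on any $m\ge P$ instances $z_1,\dots,z_m$, the vector $\big(I_A(z_j),\chi_A(z_j)\big)_{j\in[m]}$ takes at most $(em/P)^P$ values as $A$ ranges over the family.

For example, routers and cascades described by $P$ bits have capacity $P$. By Sauer's lemma, so does a fixed set of models followed by any class of decision rules of VC dimension at most $P$. Capacity $P$ implies every larger capacity.

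**Definition 3 (Scheme and slack).** A *scheme* of capacity $P$ specifies a family of capacity $P$ for each list length. It may depend on $X,\rho,\sigma,\beta$, but not on the warehouse. After seeing the warehouse, a designer keeps any sublist of its models and picks any auditor from the corresponding family. We say that the scheme *offers* these auditors.

The *slack* of an auditor is the largest value of $|c(x)-\beta|$ at an input where it disagrees with the warehouse, or zero if there is no such input. Define
$$\epsilon^*(M,P)=\inf_{\text{schemes}}\ \sup_{\rho\text{-regular warehouses}}\ \inf_A\ \operatorname{slack}(A),$$
where schemes have capacity $P$ and $A$ ranges over offered auditors that query at most $M$ models per input.

If a score approximates $c$ within $\epsilon$ throughout $X$, then thresholding it at $\beta$ has slack at most $\epsilon$.

## 3 Proposed complexity measure

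### 3.1 Measuring the optimal slack

**Definition 4 (Audit complexity).** For an integer $M\ge1$, let $\varphi(b)=\sqrt{\min\{M,\log_+b\}}$, with $\varphi(\infty)=\sqrt M$. For $K\ge1$, define
$$\Gamma(M,K)=\min_{\mu(X)=K}\ \max_{x\in X}\ \int_0^\infty\varphi\Big(\frac1{\mu(B(x,r))}\Big)\,dr,$$
where $\mu$ ranges over nonnegative measures on $X$.

The minimum exists by compactness. The function $\Gamma$ is nonincreasing in $K$, and it is positive exactly when $K<N$.

**Theorem 1 (Lower bound).** *Suppose Assumption 2 holds. Fix a scheme of capacity $P$, an integer $M\ge1$, and $K$ with $C(M+P)\le K<N$. There are a distribution $\pi$ on $X$ and a $\rho$-regular warehouse of $800M$ equally weighted models such that every offered auditor either*

1. *queries more than $M$ models on average under $\pi$, or*
2. *disagrees with the warehouse on at least $K/C$ inputs satisfying*
$$|c(x)-\beta|\ge\frac{\Gamma(M,K)}{C\sqrt M}.$$

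*All models in this warehouse predict the positive label throughout $X$. One may additionally require either that all local variabilities vanish on $X$, or that all models output identical probabilities on $X$.*

**Theorem 2 (Upper bounds).** *Let $M\ge1$ be an integer and let $K\ge1$.*

*(a) If $M\ge224K$, every $\rho$-regular warehouse admits a probability vector $w$ with at most $M$ nonzero entries and $\max_X|c_w-c|\le C\,\Gamma(M,K)/\sqrt M$.*

*(b) Some scheme of capacity $128\max\{M,K\}$ offers, for every $\rho$-regular warehouse, an auditor with slack at most $C\,\Gamma(M,K)/\sqrt M$. This auditor queries the same set of at most $M$ models on every input.*

The proofs are in Appendices A.3 and A.4. Together they give the following characterization.

**Corollary 1 (Optimal slack).** *Under Assumption 2, for $P\ge128M$,*
$$\frac{\Gamma(M,CP)}{C\sqrt M}\ \le\ \epsilon^*(M,P)\ \le\ \frac{C\,\Gamma(M,P/128)}{\sqrt M}.$$

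### 3.2 Interpretation of the complexity measure

The measure $\mu$ allocates capacity across the inputs. A region that receives one unit of mass can be calibrated against the warehouse, so all coarser scales contribute nothing to the integral. Variation at finer scales must be resolved by querying models, at rate $M^{-1/2}$. Since Theorem 2 uses a fixed retail set, routing and early stopping cannot improve this worst-case trade-off beyond constants when $P\ge128M$.

The disagreements in Theorem 1 are harmful in the terminology of [3]. Give $x$ the positive label exactly when $c(x)\ge\beta$. The models then have identical test error, and the warehouse diverts exactly their mistakes. Every disagreement is therefore an excess audit cost or an excess audit risk. The last sentence of the theorem shows that the margin and the local variability can each cause the full difficulty alone.

Theorem 2 uses exact local variabilities. Under the local Lipschitz assumption of [3], estimating them from $S$ fresh perturbations adds at most $\eta\sigma\sqrt{\log(2N/\delta)/(2S)}$ to the slack with probability $1-\delta$, by Hoeffding's inequality. Theorem 1 already allows unlimited perturbations.

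## 4 Worked scenarios

The two corollaries below are proved in Appendix A.5.

### 4.1 Pointwise stability alone

Under the assumptions of [3], all distances equal $D=2\max\{\epsilon_2,\eta\sigma\}$. The uniform measure is optimal, and
$$\Gamma(M,K)=D\sqrt{\min\{M,\log_+(N/K)\}}.\tag{1}$$
By Hoeffding's inequality, a random retail set with exact variabilities has in expectation at most $4Ne^{-M\epsilon^2/(2D^2)}$ disagreements at inputs with $|c-\beta|\ge\epsilon$.

**Corollary 2.** *Suppose Assumption 2 holds with this $D$, and let $0<\epsilon\le D/C$. For every scheme of capacity $P$, some warehouse satisfies the stability and local Lipschitz assumptions of [3] throughout $X$ and has the following property. Every offered auditor with at most $M$ queries per input has at least*
$$\frac NC\,e^{-CM\epsilon^2/D^2}-(M+P)$$
*disagreements at inputs with $|c-\beta|\ge\epsilon$.*

Thus the exponential dependence on $M$ obtained for random sampling cannot be improved, beyond constants, until the capacity and budget are comparable to the number of remaining errors.

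### 4.2 Inputs of dimension $k$

**Corollary 3.** *Let $X$ be a maximal $4\sigma$-separated subset of the unit ball of a $k$-dimensional subspace, and let $0<\eta\le2\min\{\beta,\frac12-\beta\}$. Take the worst case over warehouses of globally $\eta$-Lipschitz models. For $256M\le P\le(24\sigma)^{-k}/C$, the optimal slack is*
$$\asymp\ \eta\,P^{-1/k}\min\Big\{1,\sqrt{k/M}\Big\}.$$
*For $448\le M\le(24\sigma)^{-k}/C$, the optimal slack of weighted ensembles is given by the same expression with $P=M$. The constants do not depend on $k$.*

In fixed dimension, weights achieve the rate $M^{-1/2-1/k}$. Once $k\ge\log P$, the factor gained from capacity is at most a constant.

### 4.3 Inputs with many scales

Let $K$ be an integer and $J=\lfloor\log_4M\rfloor$. Index the inputs by strings $(i_0,\dots,i_J)$ with $i_0\in[K]$ and $i_j\in[2^{4^j}]$ for $j\ge1$. Two strings that first differ at position $j$ are at distance $2^{-j}$.

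For any measure of mass $K$, successively choosing the lightest extension gives a string whose prefix through position $j$ has mass at most $2^{-4^j}$, for each $j\ge1$. Each interval $[2^{-j-1},2^{-j})$ then contributes at least $\frac12\sqrt{\log2}$ to the integral, so $\Gamma(M,K)\ge0.4J$. In contrast, every $r$-separated set $Y$ has $r\varphi(|Y|/K)\le1$. A packing bound at one scale loses a factor of order $\log M$ here.

## 5 Conclusion

Under Assumptions 1 and 2, and with capacity at least a constant multiple of the query budget, one metric functional describes how closely a warehouse audit can be reproduced in the worst case. Weights and gates can exploit low-dimensional input geometry. Adaptive routing gives no further improvement in order.

Our constants are too large to give numerical guidance for the ensembles of up to 30 models used in [3]. Early stopping may also save many queries under input distributions more favorable than the one in Theorem 1. We have not characterized capacities below the query budget, or equally weighted retail sets on general metric spaces.

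## A Appendix

### A.1 Notation Summary

| Symbol | Meaning |
|---|---|
| $X,\ N,\ \rho,\ D$ | inputs, their number, their metric and its diameter |
| $c,\ \beta$ | warehouse score and threshold |
| $T,\ M,\ P$ | warehouse size, query budget and capacity |
| $I_A(z),\ \chi_A(z)$ | models queried and decision made by $A$ on instance $z$ |
| $\varphi,\ \Gamma,\ K$ | integrand, complexity and total mass in Definition 4 |

We repeatedly use $\varphi(bb')\le\varphi(b)+\varphi(b')$ and $\varphi(2^k)\le\sqrt k$.

### A.2 Discrepancy and concentration tools

**Lemma 1 (Lovett and Meka [11, Theorem 4]).** *Let $v_1,\dots,v_m\in\mathbb R^n$ and $\kappa_1,\dots,\kappa_m\ge0$, with $\sum_je^{-\kappa_j^2/16}\le n/16$. Some $\xi\in[-1,1]^n$ has at least $n/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle\xi,v_j\rangle|\le\kappa_j\|v_j\|_2$ for all $j$.*

This is their theorem with starting point zero, after letting the approximation parameter tend to zero. The next lemma is the standard double-sampling argument [17], stated without identical distributions.

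**Lemma 2.** *Let $z_1,\dots,z_L$ be independent random elements of a finite set. Let $\mathcal H$ be a class of $\{0,1\}$-valued functions with at most $\Pi$ restrictions to any $2L$ points, and put $S_h=\sum_lh(z_l)$.*

*(a) $\mathbb E\sup_h|S_h-\mathbb ES_h|\le2\sqrt{2L\log(2\Pi)}$.*

*(b) If $\mathbb ES_h\le u/4$ for every $h$, then $\mathbb P(\sup_hS_h\ge u)\le2\Pi e^{-u/18}$.*

*Proof.* Part (a) is symmetrization followed by the maximal inequality for $2\Pi$ subgaussian variables.

For (b), let $S'_h$ be computed from an independent copy of the sample. Markov's inequality gives $\mathbb P(S'_h\le u/2)\ge\frac12$. So the probability in question is at most twice the probability that some $h$ has $S_h\ge u$ and $S'_h\le u/2$. Such an $h$ satisfies $S_h-S'_h\ge(S_h+S'_h)/3$ and $S_h+S'_h\ge u$. Swap each sample point with its copy independently at random, which preserves $S_h+S'_h$. Hoeffding's inequality bounds the probability by $e^{-u/18}$ for each restriction. ∎

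### A.3 Lower bound for adaptive auditors

The proof has three parts. We find $L$ separated trees in $X$ that each capture the complexity $\Gamma$. We then build random models from signs on their nodes. Finally, we show that a decisive bias can be hidden along a path, in the models that an auditor does not read.

#### A.3.1 Finding separated trees

Fix $t>0$ and let $r_k=16^{-k}t$ for $k\ge0$. Choose $k_1\ge1$ such that $3r_{k_1}$ is smaller than every positive distance in $X$. Set $h_k\equiv0$ for $k\ge k_1$. For smaller $k$, define
$$h_k(x)=\max\Big\{h_{k+1}(x),\ \max_Y\Big[r_{k+2}\varphi(|Y|)+\min_{y\in Y}h_{k+2}(y)\Big]\Big\},\tag{2}$$
where $Y$ ranges over nonempty $r_{k+2}$-separated subsets of $B(x,3r_{k+1})$. Equation (2) also holds for $k\ge k_1$.

**Lemma 3.** *Let $L\ge1$ be an integer with $\Gamma(M,8L)>112t$. There are integers $k\ge0$ and $b\ge1$, and an $r_k$-separated set $Y$ of $Lb$ points, such that*
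$$r_k(1+\varphi(b))+\min_{y\in Y}h_k(y)\ge t.\tag{3}$$

*Proof.* Suppose no such set exists. We construct a measure showing that $\Gamma(M,8L)\le112t$.

*Nets.* For each $k$, scan $X$ in nonincreasing order of $h_k$. Keep a point if it is at distance at least $r_k$ from all points already kept, and call the resulting set $Y_k$. Every $x$ has a representative $p_k(x)\in Y_k$ with
$$\rho(x,p_k(x))<r_k,\qquad h_k(p_k(x))\ge h_k(x).$$
Call $y\in Y_k$ *heavy* if $r_k+h_k(y)\ge t$. Since (3) fails for $b=1$, each level has fewer than $L$ heavy points. Also,
$$r_k\varphi(|Y_k|/L)\le t.\tag{4}$$
This is trivial if $|Y_k|\le L$. Otherwise it follows from the failure of (3) for $b=\lfloor|Y_k|/L\rfloor$, because $\varphi(2b)\le1+\varphi(b)$.

*The measure.* For $y'\in Y_{k-1}$, order $Y_k\cap B(y',2r_{k-1})$ by nonincreasing $h_k$. Let $\operatorname{rank}_{y'}(y)$ be the position of $y$ in this order. Define a measure on $Y_k$ by
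$$\mu_k(y)=2^{-k}\Big(\mathbf 1[y\text{ heavy}]+\frac L{|Y_k|}\Big)+\sum_{y'\in Y_{k-1}\cap B(y,2r_{k-1})}\frac{\mu_{k-1}(y')}{4\operatorname{rank}_{y'}(y)^2},$$
omitting the sum when $k=0$. Then $\mu_k(X)\le2^{1-k}L+\frac12\mu_{k-1}(X)$, so $\mu=\sum_k\mu_k$ has mass at most $8L$.

*The integral.* Fix $x$. Put $\psi_k=\varphi(1/\mu_k(p_k(x)))$ and $\Sigma=\sum_{k\ge1}r_k\psi_k$, which is finite. Every point of $Y_0$ is heavy, so $\psi_0=0$. Since $p_k(x)\in B(x,r)$ for $r\ge r_k$, the integral in Definition 4 is at most $\sum_{k\ge1}(r_{k-1}-r_k)\psi_k=15\Sigma$.

Let $j$ be the largest index with $r_j+h_j(x)\ge t$. It exists because $0$ qualifies and no index $k\ge k_1$ does. There are three ranges.

- If $k\le j$, monotonicity in $k$ shows that $p_k(x)$ is heavy. Hence $\psi_k\le\sqrt k$.
- If $k\in\{j+1,j+2\}$, then (4) gives $r_k\psi_k\le r_k\sqrt k+t$.
- If $k\ge j+3$, let $b_k=\operatorname{rank}_{p_{k-1}(x)}(p_k(x))$. The recursion for $\mu_k$ gives $\psi_k\le\psi_{k-1}+2+2\varphi(b_k)$.

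In the last range, the first $b_k$ points of the order are $r_k$-separated, lie in $B(x,3r_{k-1})$, and have $h_k$-value at least $h_k(x)$. By (2),
$$r_k\varphi(b_k)\le h_{k-2}(x)-h_k(x).$$
These terms telescope to $h_{j+1}(x)+h_{j+2}(x)<2t$. Using $\sum_{k\ge1}r_k(\sqrt k+2)\le t$, we obtain $\Sigma\le t+2t+\Sigma/16+4t$. Hence $15\Sigma\le112t$. Increasing the mass of $\mu$ to $8L$ gives a contradiction. ∎

For a nonroot node $v$ of a tree, let $b_v$ be the number of children of its parent.

**Lemma 4.** *For every $k\ge0$ and $x\in X$ there is a rooted tree, with amplitudes $a_v>0$ on its nonroot nodes, that has the following properties.*

1. *Its leaves are distinct points of $B(x,r_k/4)$, and every internal node has at least two children.*
2. *Along every root-to-leaf path, $\sum a_v\le r_k/16$ and $\sum a_v\varphi(b_v)\ge h_k(x)/16$.*
3. *For any signs $\zeta_v$, the path sum $\sum a_v\zeta_v$ is a $1$-Lipschitz function of the leaf.*

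*Proof.* For $k\ge k_1$, take the single node $x$. Proceed by downward induction, noting that $3r_{k+1}+r_{k+2}/4\le r_k/4$. If the maximum in (2) is attained by $h_{k+1}(x)$ or by a singleton $Y$, reuse the corresponding tree.

Otherwise, attach the trees for $(k+2,y)$, $y\in Y$, to a new root, and give their old roots amplitude $r_{k+2}/16$. Properties 1 and 2 follow from the induction hypothesis and (2). For property 3, leaves in the same subtree are covered by induction. Leaves in different subtrees are at least $r_{k+2}/2$ apart, and their path sums have absolute value at most $r_{k+2}/8$. ∎

#### A.3.2 The random warehouse

Set
$$T=800M,\qquad L=\lfloor K/8\rfloor,\qquad t=\Gamma(M,K)/113.$$
Lemma 3 provides $k$, $b$ and $Y$. Write $r=r_k$ and $a=r/16$. Since $L\ge2$, we have $r\le D$.

Split $Y$ into $L$ groups of $b$ points. In each group, attach the trees of Lemma 4 for $(k,y)$ to a new root and give their old roots amplitude $a$. If $b=1$, keep the single tree. Finally, give the root of each resulting tree amplitude $a$. We call these $L$ trees *blocks*. From now on, $\operatorname{path}(x)$ denotes the path to a leaf $x$, including the root of its block.

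Set $\theta_v=1/\sqrt T$ at the root of each block and $\theta_v=\varphi(b_v)/\sqrt{2T}$ elsewhere. All these numbers lie in $[0,1]$. Lemma 4 and (3) give, with sums over $\operatorname{path}(x)$,
$$\sum a_v\le3a,\qquad\sum a_v^2\le3a^2,\qquad\lambda_x:=\sum a_v\theta_v\ge\max\Big\{\frac a{\sqrt T},\frac t{640\sqrt M}\Big\}.\tag{5}$$

Under $\mathbb P$, let $\zeta_{v,i}$ be independent uniform signs for all nodes $v$ and all $i\in[T]$. For a leaf $x$, put
$$g_i(x)=\sum_{v\in\operatorname{path}(x)}a_v\zeta_{v,i}.$$
We have $|g_i|\le r/4$, and leaves belonging to different points of $Y$ are at least $r/2$ apart. Together with Lemma 4, this shows that $g_i$ is $1$-Lipschitz on the set of all leaves. Extend it to $X$ by McShane's formula and clip it to $[-r/4,r/4]$.

Define the models on the disjoint $\sigma$-balls about the points $x\in X$ in one of two ways.

- *Margin version.* Let $f_i=\frac12+\beta+g_i(x)/2$ on the whole ball. Then $\ell_i(x)=0$.
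- *Variability version.* Let $f_i=\frac12+\beta+r/8$ at the center and $f_i=\frac12+\beta+g_i(x)/2$ on the sphere, interpolating radially. Then $\ell_i(x)=r/8-g_i(x)/2$.

By Assumption 2, these values lie in $(\frac12,1]$. Values outside the balls play no role. With equal weights, both versions are $\rho$-regular and satisfy
$$c(x)=\beta+\frac1{2T}\sum_{i=1}^Tg_i(x).\tag{6}$$
Fix either version. The answer of model $i$ at $x$ is determined by $g_i(x)$.

Let $\pi_l$ be the law of the leaf reached by moving from the root of block $l$ to uniformly random children. Put $\pi=\frac1L\sum_l\pi_l$.

#### A.3.3 Planting a bias in unread models

Fix an auditor $A_0$. To *plant* a sign $s\in\{-1,1\}$ at a leaf $x$, first draw uniform signs and run $A_0$ at $x$. Let $I$ be the set it queries. Then redraw $\zeta_{v,i}$ independently with mean $s\theta_v$, for every $v\in\operatorname{path}(x)$ and $i\notin I$.

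The event that $A_0$ queries exactly a given set depends only on the models in that set. Planting therefore leaves $I$ unchanged, and the planted law has density
$$\Lambda_{x,s}=\prod_{i\notin I}\ \prod_{v\in\operatorname{path}(x)}(1+s\theta_v\zeta_{v,i})$$
with respect to $\mathbb P$. Let $\Lambda_l$ be its average over $x\sim\pi_l$ and uniform $s$.

**Lemma 5.** *For every auditor $A_0$ and every block $l$, we have $\mathbb E_{\mathbb P}\Lambda_l^2\le10$.*

*Proof.* Fix $(x,s)$ and $(x',s')$ in the block. Let $W$ be the set of common nodes of the two paths, and let $\zeta_W$ collect all signs at those nodes. Each density depends only on signs along its own path. The two densities are therefore conditionally independent given $\zeta_W$.

Let $\Lambda^W_{x,s}$ be the product defining $\Lambda_{x,s}$, restricted to $v\in W$. Split according to the value of $I$, and integrate out the signs with $i\notin I$ and $v\notin W$. This gives
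$$\mathbb E[\Lambda_{x,s}\mid\zeta_W]=\mathbb E[\Lambda^W_{x,s}\mid\zeta_W].$$
Splitting according to $I$ also gives $\mathbb E(\Lambda^W_{x,s})^2\le\prod_{v\in W}(1+\theta_v^2)^T$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E[\Lambda_{x,s}\Lambda_{x',s'}]\le\prod_{v\in W}(1+\theta_v^2)^T\le e\prod_{v\in W\setminus\{\text{root}\}}\sqrt{b_v}=e\,q_u^{-1/2}.$$
Here $u$ is the last common node, and $q_u$ is the probability that a random descent visits $u$.

Two independent descents have last common node $u$ with probability at most $q_u^2$. At depth $j$, each $q_u$ is at most $2^{-j}$ and their sum is at most one. Hence
$$\mathbb E\Lambda_l^2\le e\sum_uq_u^{3/2}\le e\sum_{j\ge0}2^{-j/2}<10.\qquad∎$$

#### A.3.4 Proof of Theorem 1

Let $\mathcal A$ be the family of all auditors offered for a list of $T$ models, and put $P'=\lceil P\rceil+T$. There are at most $2^T$ sublists. On $m\ge P'$ instances, the number of behaviors of $\mathcal A$ is therefore at most
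$$2^T(em/P)^P\le\exp\big(3\sqrt{P'm}\big).\tag{7}$$
Write $\Pi=\exp(3\sqrt{2P'L})$. By choosing $C$ large, we may assume that $L/P'$ exceeds any required universal constant.

Under $\mathbb P$, draw independent leaves $x_l\sim\pi_l$, and let $z_l$ be the instance at $x_l$. The $z_l$ are independent. Let $\nu$ be the average of their laws.

**Step 1: Auditors that often make many queries.** Put $\alpha(A)=\nu(|I_A|>8M)$. Given the warehouse, the conditional expectation of $\frac1L\sum_l\mathbf 1[|I_A(z_l)|>8M]$ is the $\pi$-probability that $A$ makes more than $8M$ queries. Denote this probability by $\hat\alpha(A)$. Jensen's inequality and Lemma 2(a) give
$$\mathbb E\sup_A|\hat\alpha(A)-\alpha(A)|\le2\sqrt{2\log(2\Pi)/L}\le\tfrac1{32}.$$
With probability at least $\frac34$, the supremum is at most $\frac18$. Every $A$ with $\alpha(A)>\frac14$ then averages more than $M$ queries. It remains to treat $\mathcal A'=\{A:\alpha(A)\le\frac14\}$.

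**Step 2: A finite net of routing behaviors.** Set $\delta=10^{-6}$ and $\gamma=\delta/5000$. Give $\mathcal A'$ the pseudometric $\nu(I_A\ne I_{A'})$. We bound its covering number by Dudley's argument [18].

Suppose $n\ge2$ auditors have pairwise distances greater than $\gamma$. A sample of $m=\max\{P',\lceil2\log n/\gamma\rceil\}$ instances from $\nu$ distinguishes all pairs with positive probability. By (7), $\log n\le3\sqrt{P'm}$, so $\log n\le27P'/\gamma$. Thus $\mathcal A'$ has a $\gamma$-net, contained in $\mathcal A'$, of size at most $e^{27P'/\gamma}$.

Fix $A_0$ in this net and put $G=\lceil\delta L/136\rceil$. Call a disagreement at a leaf $x$ *large* if $|c(x)-\beta|\ge t/(6000\sqrt M)$. Let $\mathcal B$ be the event that some auditor within distance $\gamma$ of $A_0$ has fewer than $G/8$ large disagreements. This event depends only on the signs defining the warehouse.

**Step 3: The event $\mathcal B$ is unlikely after planting.** Start from the uniform signs, leaves $x_l$ and instances $z_l$ above. Independently in each block, with probability $\delta$, plant a uniform sign $s_l$ at $x_l$ using $A_0$. Denote this experiment by $\mathbb Q$. The symbol $z_l$ continues to denote the instance *before* planting.

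In a planted block, write $I_l=I_{A_0}(z_l)$. Using the final signs, put
$$U_l=\sum_{i\in I_l}g_i(x_l),\qquad F_l=\sum_{i\notin I_l}g_i(x_l),\qquad\omega_l=0.99\,T\lambda_{x_l}.$$
Call a block *good* if it is planted and
$$|I_l|\le8M,\qquad|U_l|\le\omega_l/4,\qquad|F_l|\ge\omega_l/2.$$
By (5) and (6), in a good block $c(x_l)-\beta$ has the sign of $F_l$. Its magnitude is at least $\omega_l/(8T)\ge t/(6000\sqrt M)$.

Given $x_l$, the running sum of queried values is a martingale whose increments have variance at most $3a^2$. Stopping it after at most $8M=T/100$ queries and using (5) gives
$$\mathbb E\big[U_l^2\,\mathbf 1[|I_l|\le8M]\ \big|\ x_l\big]\le0.03\,Ta^2\le\omega_l^2/32.$$
So the event that $|I_l|\le8M$ and $|U_l|>\omega_l/4$ has probability at most $\frac12$. Since $\alpha(A_0)\le\frac14$, the first two conditions for goodness hold with probability at least $\frac14$, on average over the blocks.

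Condition on these two conditions, on $z_l$, and on $s_l$. Then $s_lF_l$ has mean at least $\omega_l$ and variance at most $3Ta^2\le4\omega_l^2$. Cantelli's inequality gives $s_lF_l\ge\omega_l/2$ with probability at least $1/17$. The expected number of good blocks is therefore at least $\delta L/68$.

We now exclude three events.

*(i) There are fewer than $G$ good blocks.* The blocks are independent, so the Chernoff bound gives probability at most $e^{-\delta L/544}$.

*(ii) On the first $G$ good blocks, some vector $(\chi_A(z_l))_l$ differs from the final warehouse decisions in fewer than $G/4$ places.* Condition on the original signs, the leaves, the set of planted blocks, and all $|F_l|$. This determines the good blocks and the at most $\Pi$ decision vectors. Because the $s_l$ are uniform, the signs of the $F_l$ in good blocks remain independent and uniform. Hoeffding's inequality bounds the probability by $\Pi e^{-G/8}$.

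*(iii) Some $A$ within distance $\gamma$ of $A_0$ has $I_A(z_l)\ne I_{A_0}(z_l)$ for at least $G/8$ indices $l$.* Since $\gamma L\le G/32$, Lemma 2(b) bounds the probability by $2\Pi e^{-G/144}$.

Suppose none of these events occurs, and let $A$ be within distance $\gamma$ of $A_0$. Whenever $I_A(z_l)=I_{A_0}(z_l)$, planting changes no answer that $A$ reads at $x_l$. Its final decision there is still $\chi_A(z_l)$. It therefore has at least $G/4-G/8$ large disagreements. We conclude that
$$\mathbb Q(\mathcal B)\le4\Pi e^{-\delta L/20000}.$$

**Step 4: Removing the planting.** Under $\mathbb Q$, the final signs have density $H=\prod_lH_l$ with respect to $\mathbb P$, where $H_l=1-\delta+\delta\Lambda_l$. Under $\mathbb P$, the factors are independent, have mean one, and are at least $\frac12$. By Lemma 5,
$$\mathbb E_{\mathbb P}\frac1{H_l}=1+\mathbb E_{\mathbb P}\frac{(H_l-1)^2}{H_l}\le1+20\delta^2.$$
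The Cauchy–Schwarz inequality now gives
$$\mathbb P(\mathcal B)^2\le\mathbb Q(\mathcal B)\,\mathbb E_{\mathbb P}\frac1H\le4\Pi\exp\big(-3\cdot10^{-11}L\big).$$

When $L/P'$ is large enough, the sum of $\mathbb P(\mathcal B)$ over the net is below $\frac12$. Some warehouse therefore satisfies the conclusion of Step 1 and avoids every event $\mathcal B$. On this warehouse, every auditor averaging at most $M$ queries has at least $G/8\ge K/C$ large disagreements. Substituting $t=\Gamma(M,K)/113$ completes the proof. ∎

### A.4 Upper bounds

Write $\Gamma=\Gamma(M,K)$, and let $J\ge0$ be the largest integer with $16^J\le M$.

**Lemma 6.** *There are sets $Z_0,\dots,Z_J\subseteq X$ with $|Z_j|\le Ke^{16^j}$, and maps $p_j:X\to Z_j$, with the following property. For every $x$, the chain defined by $x_{J+1}=x$ and $x_j=p_j(x_{j+1})$ satisfies*
$$\sum_{j=1}^{J+1}4^j\rho(x_j,x_{j-1})\le22\,\Gamma.$$

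*Proof.* Take an optimal $\mu$. Let $s_j(x)$ be the smallest radius at which the ball about $x$ has mass at least $e^{-16^j}$. For $r<s_j(x)$, the integrand in Definition 4 is at least $4^j$. Hence $\sum_j4^js_j(x)\le\frac43\Gamma$.

Scan the balls $B(x,s_j(x))$ by nondecreasing radius, keeping each ball that is disjoint from those already kept. Let $Z_j$ be their centers. Then $|Z_j|\le Ke^{16^j}$ and $\rho(x,Z_j)\le2s_j(x)$. Let $p_j$ be a nearest-point map to $Z_j$.

We have $\rho(x_{j+1},x_j)\le\rho(x,x_{j+1})+2s_j(x)$. By downward induction, both $\rho(x_{j+1},x_j)$ and $\rho(x,x_j)$ are at most $\sum_{i=j}^J2^{i-j+1}s_i(x)$. Exchanging the order of summation bounds the required sum by $16\sum_i4^is_i(x)\le22\,\Gamma$. ∎

For $E:X\to\mathbb R$ and $y\in Z_j$, define
$$\Delta_{0,y}E=E(y),\qquad\Delta_{j,y}E=E(y)-E(p_{j-1}(y))\quad(j\ge1).$$
Put $\rho_{0,y}=0$ and $\rho_{j,y}=\rho(y,p_{j-1}(y))$ for $j\ge1$. Then
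$$E(x)=\sum_{j=0}^J\Delta_{j,x_j}E+\big(E(x)-E(x_J)\big).\tag{8}$$
For $\kappa\ge1$, call the pair $(j,y)$ *$\kappa$-controlled* for $E$ if $|\Delta_{j,y}E|\le\kappa4^j\rho_{j,y}/\sqrt M$.

Suppose $E$ is $1$-Lipschitz. Since $4^{J+1}>\sqrt M$, Lemma 6 shows that the controlled terms of (8), together with its last term, have total absolute value at most
$$22\kappa\,\Gamma/\sqrt M.\tag{9}$$
We apply this to the $1$-Lipschitz functions
$$E_w=\sum_iw_i(f_i-\bar f),\qquad E'_w=\sum_iw_i(\ell_i-\bar\ell).$$
They satisfy $|c_w-c|\le|E_w|+|E'_w|$.

**Proof of Theorem 2(a).** Start with $w=\tau$, so that $E_w=E'_w=0$. While the support has size $m>M$, select its $n=\lceil m/2\rceil$ smallest weights. Each is at most $2/m$. Apply Lemma 1 on these coordinates to the following vectors:

- $(w_i)_i$, with threshold zero;
- $(w_i\Delta_{j,y}(f_i-\bar f))_i$ and $(w_i\Delta_{j,y}(\ell_i-\bar\ell))_i$, with threshold zero for $j=0$ and $6\cdot4^j$ for $j\ge1$.

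The hypothesis holds because
$$1+2eK+2K\sum_{j\ge1}e^{-16^j}\le7K\le n/16.$$
After possibly negating $\xi$, at least $n/4$ of its coordinates equal $-1$. Replace each selected $w_i$ by $w_i(1+\xi_i)$. The result is a probability vector with support at most $7m/8$.

Each increment $\Delta_{j,y}$ of $E_w$ or $E'_w$ changes by at most $12\cdot4^j\rho_{j,y}/\sqrt m$ in this round. Over all rounds, the factors $12/\sqrt m$ sum to at most $200/\sqrt M$. Every pair is therefore $200$-controlled at the end, and (9) proves the claim. ∎

**Proof of Theorem 2(b).** Let $w$ be the empirical distribution of $M$ independent draws from $\tau$. By Hoeffding's inequality, a pair $(j,y)$ with $j\ge1$ fails to be $2$-controlled for $E_w$ or $E'_w$ with probability at most $4e^{-2\cdot16^j}$. Counting all pairs at level zero as failures, the expected number of failures is at most
$$eK+4K\sum_{j\ge1}e^{-16^j}\le3K.$$
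Fix a sample with at most $s=\lfloor3K\rfloor$ failures.

Associate with $(j,y)$ the cell $\{x:x_j=y\}$. Let $o(x)$ and $o'(x)$ be the sums of the terms of (8) that belong to failed pairs, for $E_w$ and $E'_w$ respectively. Both are linear combinations of the indicators of the same set of at most $s$ cells. By (9), the corrected score
$$\Big|\sum_iw_if_i(x)-o(x)-\tfrac12\Big|-\sum_iw_i\ell_i(x)+o'(x)\tag{10}$$
is within $88\,\Gamma/\sqrt M$ of $c(x)$ throughout $X$.

It remains to bound the capacity of the auditors that query a list of at most $M$ models and threshold a score of the form (10). The cells do not depend on the warehouse, and any two are nested or disjoint. They therefore have at most $2m$ distinct traces on $m$ instances.

Put $q=M+2s+1\le8\max\{M,K\}$ and let $m\ge q$. There are at most $(2em/q)^q$ choices of traces. For each choice, acceptance is the union of two conditions that are linear in at most $q$ parameters. By Sauer's lemma, each condition gives at most $(em/q)^q$ patterns. The total is at most $(2em/q)^{3q}$.

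For $m\ge16q$, this is at most $(em/(16q))^{16q}$: the inequality holds at $m=16q$, and the right side grows faster. The family has capacity $16q\le128\max\{M,K\}$. ∎

Taking $s=0$ in the last argument shows that weighted ensembles of at most $M$ models form a scheme of capacity $128M$.

### A.5 Proofs for the worked scenarios

**Proof of Corollary 2.** Use the margin version if $\epsilon_2\ge\eta\sigma$. It has no local variation and satisfies $|f_i-\bar f|\le D/4\le\epsilon_2$ on $X$. Otherwise use the variability version, in which the models agree on $X$ and $|f_i(x)-f_i(v)|\le D/4\le\eta\sigma$.

Let $C_0$ be the constant of Theorem 1, and set $K=N\exp(-C_0^2M\epsilon^2/D^2)$, where $\epsilon\le D/C_0$. If $K\ge C_0(M+P)$, then (1) gives $\Gamma(M,K)/(C_0\sqrt M)=\epsilon$, and Theorem 1 supplies $K/C_0$ disagreements. Otherwise $K/C_0-(M+P)<0$. In both cases the claim holds with $C=C_0^2$. ∎

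**Proof of Corollary 3.** We first show that, for the Euclidean metric and $2\le K\le(24\sigma)^{-k}$,
$$\Gamma(M,K)\asymp K^{-1/k}\sqrt{\min\{M,k\}}.\tag{11}$$

For the upper bound, put $s_j=4(2/K)^{1/k}2^{-j}$ for $j\ge0$. By volume comparison, $X$ has an $s_j$-net of at most $(4/s_j)^k=(K/2)2^{jk}$ points. Give each such point mass $2^{-j(k+1)}$, and sum over $j$. The total mass is at most $K$. The integral is at most
$$\sum_{j\ge1}s_{j-1}\sqrt{\min\{M,2jk\}}\le CK^{-1/k}\sqrt{\min\{M,k\}}.$$

For the lower bound, put $r=K^{-1/k}/6\ge4\sigma$. A maximal $r$-separated subset of $X$ covers the unit ball at radius $r+4\sigma\le2r$. It therefore has at least $(2r)^{-k}=3^kK$ points. The open balls of radius $r/2$ about them are disjoint, so one has mass at most $3^{-k}$. The integral at its center is at least $\frac r2\sqrt{\min\{M,k\}}$. This proves (11).

Scaling the metric scales $\Gamma$ by the same factor. The upper bounds in the corollary follow from Theorem 2 with $\rho=4\eta\|\cdot\|_2$, taking $K=P/128$ in part (b) and $K=M/224$ in part (a).

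For the lower bounds, apply the margin version of Theorem 1 with $\rho=\eta\|\cdot\|_2$. If $v$ and $v'$ lie in the $\sigma$-balls about distinct inputs $x$ and $x'$, then
$$|f_i(v)-f_i(v')|\le\tfrac\eta2\|x-x'\|_2\le\eta\|v-v'\|_2.$$
The models therefore extend to globally $\eta$-Lipschitz functions with values in $[0,1]$. Finally, multiplying $K$ by a universal constant changes (11) by at most a universal factor. ∎
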